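# Partial-State Feedback Multivariable MRAC with Finitely Many Readings of the Tracked Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial-state feedback model reference adaptive control (MRAC) scheme of Song and Tao feeds back an auxiliary signal $y_0(t)$, but its adaptive law needs the whole tracked output $y(t)$ at all times. This paper shows that finitely many scalar readings of $y(t)$, at instants chosen by the controller, are enough. The plant is square and minimum phase, has a known interactor, and is observable from $y_0(t)$ with a known bound on the observability index. With the same controller structure and a new adaptive law, all signals are bounded and the asymptotic tracking error is at most proportional to the size of the disturbances. Without disturbances, the error decays exponentially. No sign information on the high-frequency gain matrix, disturbance bound or excitation is required. For controllable disturbance-free plants and deterministic controllers, the least number of readings is determined exactly, and is attained with the help of a short initial pulse. If such a pulse can be applied free of disturbances and an order bound is known, observability can be weakened to detectability, which is necessary for tolerating later disturbances.

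## 1. Introduction

Multivariable MRAC makes the output of an uncertain linear plant follow that of a reference model. The standard designs feed back the state or the output [1]. Song and Tao [2] connected the two cases by a controller that feeds back any signal $y_0=C_0x$ from which the state is observable. Their main result [2, Theorem 3.2] gives boundedness and asymptotic tracking for disturbance-free minimum-phase plants. It assumes that the interactor is known and that the leading principal minors of the high-frequency gain matrix $K_p$ are nonzero with known signs.

**Open problems.** It is asked in [2] how few feedback signals suffice for tracking $M$ outputs, and a scalar $y_0$ is shown to be enough in the control law. The adaptive law, however, is driven by $y(t)-y_m(t)$. The complete scheme therefore still measures all $M$ outputs permanently. This leaves two problems.

**Problem 1. MRAC without permanent output measurement.**

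- Can the adaptive law stop measuring $y$ and still track every bounded reference?
- Can it do so for unstable plants, with $K_p$ unknown and with disturbances of unknown size?

**Problem 2. MRAC with minimal measurement.**

- How many values of $y$ must be read?
- What must the permanently measured signal $y_0$ reveal about the state?

**Research background.** Tao [3], [4] extended the partial-state design to uncertain reference models. Sign conditions on $K_p$ were removed for multivariable output feedback by Weller and Goodwin [5] and by de Mathelin and Bodson [6]. A recent single-input design is given in [7]. These schemes measure the tracked output throughout operation.

Adaptive inferential estimation and control [8], [9] is closest to our measurement setting. It combines a fast secondary measurement with slow samples of the primary output, and this sampling never ends. Yakubovich's finitely convergent algorithms [10] and regulation-triggered identification [11] change their estimates finitely often, but keep measuring the regulated variable to decide when to do so. We know of no earlier MRAC result that tracks arbitrary bounded references with a finite total number of output measurements, or that determines the least such number.

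Several ingredients of our design come from earlier work. Learning only from regressors outside the span of previous ones is the principle of the orthogonalized projection algorithm [12] and of "knows what it knows" learning [13]. Counting updates by volume growth is used for barycentric spanners [14]. Moving an estimate in poorly excited directions to avoid singularity follows Lozano and Zhao [15]; see also [6]. Recovering the state as an intersection of two signal spaces is an idea from subspace identification [16].

The contributions are as follows. All concern square minimum-phase plants with a known interactor, and the first three assume observability from $y_0$ with a known index bound.

- An adaptive law for the controller of [2] that takes finitely many readings of $y$ and needs no information on $K_p$. It gives bounded signals and an asymptotic error bound linear in the disturbance size (Theorem 3.1).
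- For disturbance-free plants, an a priori bound on the number of readings and uniform exponential tracking. Tracking survives arbitrary finite reading delays (Section 4).
- The exact minimum number of readings for controllable disturbance-free plants and deterministic controllers (Theorem 5.1).
- Sufficiency of detectability from $y_0$, given an order bound and a disturbance-free initial pulse, and its necessity under later disturbances (Theorem 5.2).

Section 2 formulates the problems. Section 3 gives the design and the main theorem. Section 4 discusses further features, and Section 5 treats minimal measurement. Section 6 evaluates the counts for the aircraft model of [2].

## 2. Motivations and Problem Statement

### 2.1 Review of Partial-State Feedback MRAC

**Plant description.** Consider the plant

$$\dot x=Ax+Bu+d_x,\qquad y=Cx,\qquad y_0=C_0x+d_0, \tag{1}$$

where $x\in\mathbb R^n$, $u,y\in\mathbb R^M$ and $y_0\in\mathbb R^{n_0}$. All four matrices are unknown, and $d_x,d_0$ are disturbances. Let $G(s)=C(sI-A)^{-1}B$.

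We write $H(s)[w]$ for the zero-state response of $H(s)$ to $w$, and $D=d/dt$. The symbol $|\cdot|$ is the Euclidean or induced norm, and $|\cdot|_\infty$ is the maximum norm. External signals are piecewise continuous, and "stable" means Hurwitz.

**Plant assumptions.**

- **(A1)** $(A,B,C)$ is stabilizable and detectable, and $G(s)$ has only stable zeros.
- **(A2)** A modified left interactor $\xi_m(s)$ is known. This is a lower triangular polynomial matrix with monic stable diagonal entries for which $K_p=\lim_{s\to\infty}\xi_m(s)G(s)$ is finite and nonsingular.
- **(A3)** $(A,C_0)$ is observable, and an upper bound $\nu$ on its observability index is known.

The design in [2] has $\operatorname{rank}C_0=n_0$ and corresponds to $\nu=n-n_0+1$. Given (A2), assumption (A1) is equivalent to stability of the polynomial

$$z(s)=\det\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}.$$

For a bounded reference input $r$, the reference output and tracking error are

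$$y_m=W_m(s)[r],\qquad W_m=\xi_m^{-1},\qquad e=y-y_m. \tag{2}$$

The matrix $W_m=G(\xi_mG)^{-1}$ is stable and strictly proper. Let $\ell\ge1$ be the largest degree of an entry of $\xi_m$.

**Controller structure.** Choose a monic stable polynomial $\Lambda(s)$ of degree $\nu-1$. Let $\omega_1$ stack the signals $\frac{s^j}{\Lambda(s)}[u]$ and let $\omega_2$ stack the signals $\frac{s^j}{\Lambda(s)}[y_0]$, for $0\le j\le\nu-2$. Both are absent when $\nu=1$. The controller of [2] is

$$u=\Theta_1^{\rm T}\omega_1+\Theta_2^{\rm T}\omega_2+\Theta_{20}^{\rm T}y_0+\Theta_3r. \tag{3}$$

We put $\phi=[\omega_1^{\rm T},\omega_2^{\rm T},y_0^{\rm T}]^{\rm T}$.

### 2.2 MRAC with Output Readings

The signals $y_0$ and $r$ are available at all times. Any further information on $y$ comes from *readings*. For its $k$th reading, the controller selects a time $t_k$ and an index $i_k\in\{1,\dots,M\}$, and receives the real number $b_k=y_{i_k}(t_k)+d_{y,k}$. We assume

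$$|d_x(t)|\le\delta,\qquad |d_0(t)|\le\delta,\qquad |d_{y,k}|\le\delta, \tag{4}$$

where $\delta\ge0$ is unknown and need not be small. The setting of [2] is $\delta=0$.

A *run* is the closed-loop solution for a given plant, initial state, reference and disturbances. A controller is *deterministic* if its input and reading requests are determined causally by the data it receives, and its runs are unique.

**Problem 1.** Update the parameters of (3) so that each run has finitely many readings and bounded signals, and satisfies $\limsup_{t\to\infty}|e(t)|_\infty\le c_*\delta$. The constant $c_*$ may depend only on the plant and the design.

**Problem 2.** Find the least number of readings when $\delta=0$, and the weakest admissible condition on $(A,C_0)$.

## 3. A Multivariable MRAC Design Using Finitely Many Readings

Section 3.1 derives two identities for the plant. Section 3.2 uses them to construct and analyze the adaptive scheme.

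### 3.1 Nominal Matching and Parametrization

The next two lemmas are standard in substance [1], [2]. We need versions that retain initial conditions and disturbances.

**Lemma 3.1.** *Under (A1) and (A2), there is a matrix $K_x$ such that $A_c=A-BK_p^{-1}K_x$ is stable and, with $B_c=BK_p^{-1}$,*

$$C(sI-A_c)^{-1}B_c=W_m(s),\qquad \xi_m(D)\,Ce^{A_ct}=0. \tag{5}$$

**Proof:** Polynomial division gives $\xi_m(s)C=Q(s)(sI-A)+K_x$ with $K_x$ constant. Then $\xi_mG=Q(s)B+K_x(sI-A)^{-1}B$, so (A2) forces $Q(s)B=K_p$. Hence $\xi_m(s)C=Q(s)(sI-A_c)$, which gives both identities in (5).

State feedback does not change $z(s)$. Therefore $z(s)=\det(sI-A_c)\det(W_mK_p)$, that is,

$$\det(sI-A_c)=z(s)\det\xi_m(s)/\det K_p. \tag{6}$$

Thus $A_c$ is stable if and only if (A1) holds. ∇

For any input $u$, define $v=K_pu+K_xx$. Then

$$\dot x=A_cx+B_cv+d_x,\qquad y=W_m[v]+Ce^{A_ct}x(0)+C(sI-A_c)^{-1}[d_x]. \tag{7}$$

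**Lemma 3.2.** *Under (A3), there is a constant matrix $\Pi$ such that, for every input,*

$$x=\Pi\phi+\varepsilon+\tilde d. \tag{8}$$

*Here $\varepsilon$ is linear in $x(0)$ and satisfies $\Lambda(D)\varepsilon=0$. Also $|\tilde d|\le c_0\delta$, where $c_0$ depends only on the plant and $\Lambda$.*

**Proof:** By (A3), $\Lambda(A)=\sum_{j<\nu}Y_{1j}C_0A^j$ for some matrices $Y_{1j}$. Put $Y_1(s)=\sum_{j<\nu}Y_{1j}s^j$. Division of $\Lambda(s)I-Y_1(s)C_0$ on the right by $sI-A$ leaves no remainder. Its quotient $Y_2(s)$ has degree at most $\nu-2$. Hence

$$(sI-A)^{-1}=\frac{Y_1}{\Lambda}C_0(sI-A)^{-1}+\frac{Y_2}{\Lambda},$$

and consequently

$$x=\frac{Y_1}{\Lambda}[y_0-d_0]+\frac{Y_2}{\Lambda}[Bu+d_x]+\varepsilon,$$

where $\varepsilon$ has Laplace transform $Y_2(s)x(0)/\Lambda(s)$. The terms in $u$ and $y_0$ form $\Pi\phi$. The disturbances pass through stable proper filters. ∇

### 3.2 Adaptive Control with Output Readings

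#### 3.2.1 Adaptive Controller and Output Model

**Output model.** Let the columns of $\Phi(t)$ be a basis of the solutions of $\Lambda(D)\xi_m(D)f=0$. This matrix is known and decays exponentially. Let $\theta$ list the entries of a triple $(K,F,\chi)$ with $K\in\mathbb R^{M\times M}$, and write $K=K(\theta)$. Define

$$\hat y(t,\theta)=W_m[Ku+F\phi](t)+\Phi(t)\chi,\qquad \hat y_i(t,\theta)=\zeta_i^{\rm T}(t)\theta. \tag{9}$$

The regressor $\zeta_i$ consists of row $i$ of $\Phi$ and of the components of $(u,\phi)$ filtered by the entries in row $i$ of $W_m$. It is continuous and is computed without $y$. Its dimension is

$$q=M\nu(M+n_0)+M(\nu-1)+\deg\det\xi_m. \tag{10}$$

We realize all filters, and the generator of $\Phi$, with eigenvalues among the roots of $\Lambda\det\xi_m$.

**Lemma 3.3.** *Under (A1)–(A3), there is $\theta^*=(K_p,K_x\Pi,\chi^*)$, with $\chi^*$ linear in $x(0)$, such that for every input*

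$$|y(t)-\hat y(t,\theta^*)|_\infty\le c_1\delta. \tag{11}$$

*The constant $c_1$ depends only on the plant, $\xi_m$ and $\Lambda$.*

**Proof:** Substitute (8) into $v$ in (7). The signal $Ce^{A_ct}x(0)+W_m[K_x\varepsilon]$ is annihilated by $\Lambda(D)\xi_m(D)$, so it equals $\Phi\chi^*$ for some $\chi^*$. What remains of $y-\hat y(\cdot,\theta^*)$ is $W_m[K_x\tilde d]+C(sI-A_c)^{-1}[d_x]$. ∇

Put $a_k=\zeta_{i_k}(t_k)$ and $\bar\delta=(1+c_1)\delta$. Every reading then satisfies $|b_k-a_k^{\rm T}\theta^*|\le\bar\delta$.

**Controller.** Let $t_0=0$, and let $\theta_k=(\hat K_k,\hat F_k,\hat\chi_k)$ be the estimate after $k$ readings. We apply

$$u=\hat K_k^{-1}(r-\hat F_k\phi)\quad\text{on } I_k=[t_k,t_{k+1}). \tag{12}$$

This is (3) with piecewise constant parameters.

#### 3.2.2 Reading Rule and Parameter Update Law

**Reading rule.** Define

$$\mathcal S_k=\operatorname{span}\{a_1,\dots,a_k\},\qquad \mathcal H_k=\Big\{\sum_{j\le k}p_ja_j:\ \sum_{j\le k}|p_j|\le1\Big\},$$

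with $\mathcal S_0=\mathcal H_0=\{0\}$. Choose $\alpha>0$ and $L\in(1,\infty]$. For $L=\infty$, the set $L\mathcal H_k$ means $\mathcal S_k$. The next reading is taken at

$$t_{k+1}=\min\big\{t\ge t_k:\ \max_i\operatorname{dist}(\zeta_i(t),L\mathcal H_k)\ge e^{-\alpha t}\big\}, \tag{13}$$

and $i_{k+1}$ is a maximizing index. If the set in (13) is empty, then $t_{k+1}=\infty$ and there are no further readings. Several readings may share an instant. Ties, here and below, are broken by any fixed rule.

**Update law.** Let $R_k=\sum_{j\le k}a_ja_j^{\rm T}$, with pseudoinverse $R_k^+$. For $k\ge1$, let $s_k$ be the square root of its smallest positive eigenvalue. Let $P_k$ be the orthogonal projector onto $\mathcal S_k^\perp$.

We use the finite grid

$$\mathcal G=\Big\{\beta\in\mathbb R^q:\ M\beta_i\in\{0,1,2,\dots\},\ \sum_i\beta_i\le1\Big\},$$

whose points have norm at most one. By Newton's forward difference formula, the coefficients of a polynomial $\pi$ of degree at most $M$ are linear functions of its values on $\mathcal G$. Hence

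$$|\pi(\beta)|\le c_{\mathcal G}(1+|\beta|)^M\max_{\mathcal G}|\pi|\quad\text{for all }\beta\in\mathbb R^q, \tag{14}$$

where $c_{\mathcal G}$ depends only on $q$ and $M$.

Start from $\theta_0^0=0$ and $\gamma_0=0$. Steps 1 and 2 are performed for $k\ge1$, and Step 3 for $k\ge0$.

1. Choose $\theta_k^0\in\mathcal S_k$ to minimize $\max_{j\le k}|a_j^{\rm T}\theta-b_j|$. This is a linear program. Call its value $\epsilon_k$.
2. Set $\gamma_k=\max\{\gamma_{k-1},\epsilon_k\}$. If this is zero and $\det K(\theta_k^0+P_k\beta)=0$ for all $\beta\in\mathcal G$, set $\gamma_k=s_k/\sqrt k$ instead.
3. With $\Sigma_k=P_k+\gamma_k(R_k^+)^{1/2}$, set

$$\theta_k=\theta_k^0+\Sigma_k\beta_k,\qquad \beta_k\in\arg\max_{\beta\in\mathcal G}|\det K(\theta_k^0+\Sigma_k\beta)|. \tag{15}$$

Between readings the closed loop is linear. The recursion thus defines a finite or infinite sequence of readings, provided that each $\hat K_k$ is nonsingular. Accumulation of reading times will be excluded by Theorem 3.1.

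For finite $L$, put

$$c_*=(1+c_1)\Big(1+L\big(2+\max\{1,|K_p^{-1}|\}\big)\Big).$$

In the rest of Section 3, $c$ denotes constants that may depend on the run, but not on $k$ or $t$.

**Lemma 3.4.** *Assume (A1)–(A3), and either $L<\infty$ or $\delta=0$. Then every $\hat K_k$ is nonsingular, and*

$$|\theta_k|\le c,\qquad |\hat K_k^{-1}|\le c(1+k)^{M/2}, \tag{16}$$

$$|y(t)-\hat y(t,\theta_k)|_\infty\le c_*\delta+|\theta_k-\theta^*|e^{-\alpha t},\quad t\in I_k. \tag{17}$$

*If $\delta=0$, the term $c_*\delta$ is absent, and $|\theta_k|$ and $|\hat K_k^{-1}|$ are bounded in terms of $q$, $K_p$ and a bound on $|\theta^*|$ alone.*

**Proof:** *Bound on $\gamma_k$.* The vector $(I-P_k)\theta^*$ is feasible in Step 1, so $\epsilon_k\le\bar\delta$. Put $w_k=(I-P_k)\theta^*-\theta_k^0\in\mathcal S_k$. For $1\le j\le k$,

$$|a_j^{\rm T}w_k|\le\bar\delta+\epsilon_k,\qquad s_k|w_k|\le|R_k^{1/2}w_k|\le\sqrt k\,(\bar\delta+\epsilon_k). \tag{18}$$

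Suppose that the exception in Step 2 occurs. Then $\epsilon_k=0$, and by (14) the polynomial $\det K(\theta_k^0+P_k\beta)$ vanishes identically. Taking $\beta=\theta^*$ shows that $K_p-K(w_k)$ is singular. Thus $|w_k|\ge1/|K_p^{-1}|$, and (18) gives $s_k/\sqrt k\le|K_p^{-1}|\bar\delta$. By induction,

$$\gamma_k\le\max\{1,|K_p^{-1}|\}\,\bar\delta\quad\text{for all }k. \tag{19}$$

*Nonsingularity.* For $k=0$ we have $\Sigma_0=I$, and we apply (14) at $\beta=\theta^*$. If $k\ge1$ and $\gamma_k=0$, nonsingularity follows from Step 2. If $\gamma_k>0$, then $\theta^*=\theta_k^0+\Sigma_k\beta^*$ for $\beta^*=P_k\theta^*+R_k^{1/2}w_k/\gamma_k$. So (14) and (18) give

$$|\det K_p|\le c_{\mathcal G}\big(1+|\theta^*|+2\bar\delta\sqrt k/\gamma_k\big)^M|\det\hat K_k|. \tag{20}$$

*Proof of (16).* Only an infinite sequence of readings needs attention. The spaces $\mathcal S_k$ are then constant from some $k_0\ge1$ on. For $k\ge k_0$ we have $s_k\ge s_{k_0}$, so $\Sigma_k$ is bounded by (19). Moreover,

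$$s_{k_0}|w_k|\le|R_{k_0}^{1/2}w_k|\le2\bar\delta\sqrt{k_0}.$$

Hence $\theta_k^0$ and $\theta_k$ are bounded.

If every $\gamma_k$ is zero, then for $k\ge k_0$ the vector $\theta_k^0$ is the unique element of $\mathcal S_{k_0}$ that fits the first $k_0$ readings exactly. In that case $|\det\hat K_k|$ is a positive constant for $k\ge k_0$. Otherwise the nondecreasing sequence $\gamma_k$ is eventually bounded away from zero, and (20) gives $|\det\hat K_k|^{-1}\le c(1+k)^{M/2}$. Cramer's rule yields (16) in both cases.

*Proof of (17).* For $j\le k$ we have $P_ka_j=0$ and $a_j^{\rm T}R_k^+a_j\le1$. Therefore

$$|a_j^{\rm T}(\theta_k-\theta^*)|=|a_j^{\rm T}(\Sigma_k\beta_k-w_k)|\le2\bar\delta+\gamma_k.$$

On $I_k$, each $\zeta_i(t)$ lies within $e^{-\alpha t}$ of $L\mathcal H_k$. For finite $L$ this gives

$$|\zeta_i^{\rm T}(t)(\theta_k-\theta^*)|\le L(2\bar\delta+\gamma_k)+|\theta_k-\theta^*|e^{-\alpha t}.$$

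Together with (11) and (19), this proves (17).

*The case $\delta=0$.* Here $w_k=0$ and $\gamma_k=0$, so $\theta_k-\theta^*=P_k(\beta_k-\theta^*)$. This vector is orthogonal to $\mathcal S_k$, which gives (17) also for $L=\infty$. Its norm is at most $1+|\theta^*|$. Finally $\theta^*=\theta_k^0+\Sigma_k\theta^*$, so (14) gives $|\det K_p|\le c_{\mathcal G}(1+|\theta^*|)^M|\det\hat K_k|$. ∇

#### 3.2.3 Stability, Tracking and Termination of Readings

We can now state the main result.

**Theorem 3.1.** *Assume (A1)–(A3), and choose $1<L<\infty$ and $\alpha>0$. Apply the controller (12), the reading rule (13) and the update law (15) to the plant (1). For every initial state, every bounded $r$, every $\delta\ge0$ and all disturbances satisfying (4):*

*(i) only finitely many readings are taken, and the solution exists for all $t\ge0$;*

*(ii) all closed-loop signals are bounded;*

*(iii) the tracking error satisfies*

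$$|e(t)|_\infty\le c_*\delta+c\,e^{-\lambda t}. \tag{21}$$

*The gain $c_*$ depends only on the plant and the design, and $\lambda>0$ depends only on the design. The constant $c$ may depend on the run. In particular, $e$ tends to zero exponentially when $\delta=0$.*

The proof compares two growth rates. The signals grow at most polynomially in the number of readings, whereas infinitely many readings would force exponential growth. Since nothing is known about the spacing of the readings, the first estimate needs an inequality of Landau–Kolmogorov type that is uniform in the length of the interval.

**Lemma 3.5.** *Let $\mathcal A$ and $\mathcal B$ be matrices with $|e^{\mathcal At}|\le c_Ae^{-\lambda_At}$ for $t\ge0$, where $\lambda_A>0$. Suppose that on $(a,b)$ we have $|f|\le\bar f$, $|g|\le\bar g$, and $\xi_m(D)f=g$ in the sense of distributions. Then, for $t\ge b$ and $0<h\le1$,*

$$\Big|\int_a^be^{\mathcal A(t-\tau)}\mathcal Bg(\tau)\,d\tau\Big|\le c_2e^{-\lambda_A(t-b)}\big(h\bar g+h^{1-\ell}\bar f\big), \tag{22}$$

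*where $c_2$ is independent of $a,b,t,h,f$ and $g$.*

**Proof:** If $b-a\le2h$, the term $h\bar g$ already suffices. Otherwise choose a smooth function $0\le\psi\le1$ with compact support in $(a,b)$ and equal to one on $[a+h,b-h]$. It can be chosen with $\|\psi^{(j)}\|_{L^1}=O(h^{1-j})$ for $1\le j\le\ell$, uniformly in $a$ and $b$.

The part of the integral weighted by $1-\psi$ is $O(h\bar ge^{-\lambda_A(t-b)})$. Write $\xi_m(s)=\sum_{j\le\ell}\Xi_js^j$. The part weighted by $\psi$ equals

$$\sum_{j=0}^{\ell}(-1)^j\int_a^b\partial_\tau^j\big(\psi(\tau)e^{\mathcal A(t-\tau)}\big)\,\mathcal B\,\Xi_jf(\tau)\,d\tau.$$

By Leibniz's rule, each differentiated factor has $L^1$ norm $O(h^{1-\ell}e^{-\lambda_A(t-b)})$. For the term in which $\psi$ is not differentiated, this uses integrability of the exponential and $h^{1-\ell}\ge1$. ∇

**Proof of Theorem 3.1.** *Step 1: polynomial growth.* Let $X$ consist of $x$ and the states that generate $\omega_1$, $\omega_2$ and the $\zeta_i$. Substituting $u=K_p^{-1}(v-K_xx)$ gives

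$$\dot X=\mathcal AX+\mathcal Br+\mathcal B(v-r)+\bar d,\qquad |\bar d|\le c\delta. \tag{23}$$

The matrix $\mathcal A$ is block triangular, with $A_c$ and the filter matrices on its diagonal. It is therefore stable.

Define $f_k=W_m[v-\hat K_ku-\hat F_k\phi]$, where the constant matrices $\hat K_k$ and $\hat F_k$ are used over the whole past. By (12), $\xi_m(D)f_k=v-r$ in the interior of $I_k$. By (7) and (9),

$$f_k=y-\hat y(\cdot,\theta_k)+\Phi\hat\chi_k-Ce^{A_ct}x(0)-C(sI-A_c)^{-1}[d_x]. \tag{24}$$

Lemma 3.4 shows that $|f_k|\le c$ on $I_k$.

Fix $k$ and a finite $T\le t_{k+1}$, and put $Z=1+\max_{[0,T]}|X|$. By (12) and (16), $|v-r|\le c(1+k)^{M/2}Z$ almost everywhere on $[0,T]$.

For $t\le T$, solve (23) by variation of constants. Split the integral containing $v-r$ over the intervals $I_j\cap[0,t]$, $0\le j\le k$. Apply (22) to each, with $f=f_j$, $g=v-r$ and $h=Z^{-1/\ell}$. Taking the maximum over $t$ gives

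$$Z\le c+c(1+k)^{1+M/2}Z^{1-1/\ell}.$$

Since $Z\ge1$, it follows that

$$Z\le c(1+k)^{\ell(1+M/2)}, \tag{25}$$

with $c$ independent of $k$ and $T$.

*Step 2: the readings terminate.* Suppose that there are infinitely many readings. From some $k_0$ on, $\mathcal S_k$ is a fixed space $\mathcal S$ of dimension $m\ge1$. For $k\ge k_0$, let $V_k>0$ be the volume of $\mathcal H_k$ in $\mathcal S$. The regressors are linear functions of $X$, so (25) bounds $V_k$ by a polynomial in $k$.

On the other hand, (13) gives $a_{k+1}\in\mathcal S\setminus L\mathcal H_k$. The set $\mathcal H_k$ is a symmetric convex body in $\mathcal S$. Hence there is a linear functional $\varphi$ with $|\varphi|\le1$ on $\mathcal H_k$ and $\varphi(a_{k+1})>L$.

Put $\kappa=(L-1)/(L+1)$. The set $(1-\kappa)a_{k+1}+\kappa\mathcal H_k$ lies in $\mathcal H_{k+1}$. On this set $\varphi>(1-\kappa)L-\kappa=1$, so it is disjoint from $\mathcal H_k$. Therefore

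$$V_{k+1}\ge(1+\kappa^m)V_k\quad\text{for all }k\ge k_0.$$

This contradicts the polynomial bound and proves (i).

*Step 3: boundedness and tracking.* Let $k$ be the total number of readings, so that $t_{k+1}=\infty$. Then (25) holds for every $T$. Thus $X$ is bounded, and so is $u$ by (12). This proves (ii).

Finally,

$$\hat y(\cdot,\theta_k)-y_m=W_m[\hat K_ku+\hat F_k\phi-r]+\Phi\hat\chi_k.$$

The signal in brackets vanishes for $t\ge t_k$. Choose $0<\lambda\le\alpha$ such that all roots of $\Lambda\det\xi_m$ have real part less than $-\lambda$. The displayed difference is then $O(e^{-\lambda t})$. Adding (17) proves (21) for $t\ge t_k$, and enlarging $c$ covers $[0,t_k]$. ∇

For $\delta=0$ and $\nu=n-n_0+1$, Theorem 3.1 gives the conclusions of [2, Theorem 3.2] with the same controller structure. It needs neither the condition on the minors of $K_p$ nor permanent measurement of $y$. The price is a more involved update law, which stores the readings, monitors the distance in (13), and solves a linear program and a finite search at each reading.

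## 4. Further Features of the Design

### 4.1 A Priori Bounds without Disturbances

When $\delta=0$, the choice $L=\infty$ makes all bounds uniform.

**Theorem 4.1.** *Assume (A1)–(A3), $\delta=0$ and $L=\infty$. Then at most $q$ readings are taken, with $q$ given by (10). Moreover,*

$$|X(t)|+|u(t)|\le c,\qquad |e(t)|\le ce^{-\lambda t}.$$

*Here $\lambda>0$ depends only on the plant and the design. The constant $c$ depends in addition only on bounds for $|x(0)|$ and $\sup_t|r(t)|$.*

**Proof:** Each reading increases $\dim\mathcal S_k$ by one, so there are at most $q$. By Lemma 3.3 and the last part of Lemma 3.4, the constants in Step 1 of the preceding proof have the stated dependence. Thus (25), with $k\le q$, bounds $X$. It then bounds $u$ and $v-r$ as well.

By (17) and (24), $|f_k(t)|\le ce^{-\alpha't}$ on $I_k$, where $\alpha'>0$ depends only on the plant and the design. By (7),

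$$e(t)=Ce^{A_ct}x(0)+C\int_0^te^{A_c(t-\tau)}B_c(v-r)(\tau)\,d\tau.$$

Cut this integral at the reading instants and at the integers. Each interval $[j,j+1]$ contains at most $q+1$ pieces. Apply (22) to them with $(\mathcal A,\mathcal B)=(A_c,B_c)$ and $h=e^{-\alpha'j/\ell}$. Each contributes at most $ce^{-\lambda_A(t-j-1)}e^{-\alpha'j/\ell}$. Summation over $j\le t$ gives the result for any positive $\lambda<\min\{\lambda_A,\alpha'/\ell\}$. ∇

### 4.2 Slow and Delayed Readings

Rule (13) can be evaluated before the values $b_j$ are known. This permits slow measurements, such as laboratory analyses.

**Corollary 4.1.** *In the setting of Theorem 4.1, let each $b_k$ arrive after an arbitrary finite delay. Replace $t\ge t_k$ in (13) by $t\ge t_k+T_d$, for any fixed $T_d\ge0$. In (12), use the latest $\theta_k$ for which $b_1,\dots,b_k$ have all arrived. Then at most $q$ readings are taken, all signals are bounded, and $e$ tends to zero exponentially, with constants that may depend on the run.*

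**Proof:** The dimension count and the nonsingularity of the estimates are unchanged. After some finite time $T'$, the last estimate is in use and the inequality in (13) never holds again. Thus (17) holds on $[T',\infty)$. Steps 1 and 3 of the proof of Theorem 3.1 apply on this single interval, starting from $X(T')$. ∇

### 4.3 Number of Readings under Disturbances

Theorem 3.1 gives no a priori bound on the number of readings. No bound valid for all runs is compatible with (21).

**Proposition 4.1.** *Consider the two plants $\dot x=-x+u$, $x(0)=0$, $y_0=x$, $y=k_px$, with $k_p\in\{1,2\}$ and $\xi_m=s+1$. No deterministic controller both has a uniform bound on its number of readings and achieves $\limsup_{t\to\infty}|e|\le c_*\delta$ with a fixed $c_*$, for both plants, all bounded $r$, all $\delta\ge0$ and all reading errors bounded by $\delta$.*

**Proof:** Suppose that such a controller exists. Among its disturbance-free runs with $k_p=1$, take one with the most readings. Let $T$ be later than all of them. Replace $r$ after time $T$ by a constant $\bar r$. By maximality no further reading is taken, and tracking gives $x\to\bar r$.

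The plant with $k_p=2$ and reading errors $-x(t_j)$ supplies the same data. For this plant $e\to\bar r$. Yet $\delta=\max_{[0,T]}|x|$ does not depend on $\bar r$. Choosing $\bar r>c_*\delta$ gives a contradiction. ∇

## 5. Multivariable MRAC with Minimal Measurement

### 5.1 The Least Number of Readings

Let $\delta=0$, and define

$$\mathcal C=\{C'\in\mathbb R^{M\times n}:\ \xi_m(s)C'(sI-A)^{-1}B\text{ is proper}\},\qquad N=\dim\mathcal C. \tag{26}$$

Then $C\in\mathcal C$ and $N\le Mn$. We construct a controller that needs at most $N$ readings, although it does not know $N$.

**Initial pulse.** Fix any duration $T_p>0$ and amplitude $u_p>0$. Divide $[0,T_p)$ into $M+1$ equal intervals. On them apply, in turn, the inputs $0,u_p\mathbf e_1,\dots,u_p\mathbf e_M$, where the $\mathbf e_j$ are the unit vectors.

The $M$ jumps of this input span $\mathbb R^M$. For any linear system $(\bar A,\bar B,\bar C)$ with output $o$, an input jump $\Delta u$ at time $t$ gives

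$$o^{(j+1)}(t^+)-o^{(j+1)}(t^-)=\bar C\bar A^j\bar B\,\Delta u,\qquad j\ge0. \tag{27}$$

**Reduced parameter space.** Choose a second monic stable polynomial $\Lambda'$ of degree $\nu-1$, coprime with $\Lambda\det\xi_m$. Build $\phi'$ in the same way as $\phi$, using $\Lambda'$, and append a basis of the scalar solutions of $\Lambda'(D)f=0$. All filters run from $t=0$. Put

$$\mathcal V=\{\theta:\ \hat y(t,\theta)=H\phi'(t)\text{ on }[0,T_p]\text{ for some constant matrix }H\}.$$

This subspace is the projection onto $\theta$ of the kernel of the quadratic form $\int_0^{T_p}|\hat y(t,\theta)-H\phi'(t)|^2dt$. Computing it takes no readings.

From $t_0=T_p$ on, run the scheme of Section 3 with $L=\infty$, in orthonormal coordinates on $\mathcal V$. We call this the *reduced scheme*. Its only prior information is $\xi_m$ and $\nu$.

**Theorem 5.1.** *Assume (A1)–(A3) and $\delta=0$.*

*(i) For every $x(0)$ and every bounded $r$, the reduced scheme gives bounded signals and exponential tracking with at most $N$ readings.*

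*(ii) Let $(A,B)$ be controllable. All $C'\in\mathcal C$ sufficiently close to $C$ give plants that satisfy (A1)–(A3) with the same $\xi_m$ and $\nu$. There is a bounded $r$ with the following property. If a deterministic controller keeps $x,u$ bounded and achieves $e\to0$ for all $C'$ in a neighborhood of $C$ in $\mathcal C$, then it takes at least $N$ readings on the plant with output matrix $C$. This holds even if it is told $A,B,C_0,x(0)$ and may read arbitrary linear combinations of the outputs.*

*(iii) Let $(A,B)$ be controllable, with controllability indices $\mu_1,\dots,\mu_M$. Let $\rho_1,\dots,\rho_M$ be the column degrees of a column-reduced matrix $\xi_mU$ with $U$ unimodular. Then*

$$N=\sum_{i=1}^M\sum_{j=1}^M\max\{\mu_j-\rho_i+1,\,0\}. \tag{28}$$

For diagonal $\xi_m$, the $\rho_i$ are the relative degrees of the outputs. For $M=1$, formula (28) is the number of zeros plus one.

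**Proof:** (i) Lemma 3.2, applied with $\Lambda'$, shows that $y=H\phi'$ for some $H$. Hence $\theta^*\in\mathcal V$. The proofs of Lemma 3.4 and Theorem 4.1 remain valid on any parameter subspace containing $\theta^*$. The pulse adds only a decaying term to the variation-of-constants formulas. This gives boundedness and exponential tracking.

To count the readings, we show that for every $\theta\in\mathcal V$ there is $C'\in\mathcal C$ such that

$$\hat y(t,\theta)=C'x(t)\quad\text{for all }t\ge0. \tag{29}$$

Let $\eta$ be the filter part of $X$, and let $\eta'$ be the states used to generate $\phi'$. Then

$$\dot\eta=\mathcal F\eta+(\text{terms linear in }x,u),\qquad \dot\eta'=\mathcal F'\eta'+(\text{terms linear in }x,u),$$

and $\mathcal F,\mathcal F'$ have disjoint spectra. Regard $(x,\eta,\eta')$ as the state of a system $(\bar A,\bar B)$ with input $u$. Let $\mathcal R$ be the smallest $\bar A$-invariant subspace containing its initial state and the range of $\bar B$. The trajectory stays in $\mathcal R$ for every input.

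Fix $\theta\in\mathcal V$ and a corresponding $H$. Write $\hat y(\cdot,\theta)=E\eta$ and $H\phi'=H_1x+E'\eta'$. The output $o=E\eta-H_1x-E'\eta'$ vanishes on $[0,T_p]$. Its derivatives on the first pulse interval show that its free response is zero. By (27), its Markov parameters are zero too. Thus the linear map defining $o$ vanishes on $\mathcal R$.

Suppose that $(0,\eta,\eta')\in\mathcal R$. On the subspace $x=0$, the matrix $\bar A$ acts as $\operatorname{diag}(\mathcal F,\mathcal F')$. Choose a polynomial $\pi$ with $\pi(\mathcal F)=I$ and $\pi(\mathcal F')=0$. Applying $\pi(\bar A)$ gives $(0,\eta,0)\in\mathcal R$, and therefore $E\eta=0$.

It follows that $E\eta=C'x$ on $\mathcal R$ for some matrix $C'$. Since $\mathcal R$ contains the controllable subspace, these two outputs have the same transfer matrix from $u$. By (9), that transfer matrix is $W_m$ times a proper matrix. Hence $C'\in\mathcal C$, and (29) holds.

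After $k$ readings, rule (13) makes the functionals $\theta\mapsto\hat y_{i_j}(t_j,\theta)$, $j\le k$, linearly independent on $\mathcal V$. By (29), the map $C'\mapsto\big((C'x(t_j))_{i_j}\big)_{j\le k}$ sends $\mathcal C$ onto $\mathbb R^k$. Thus $k\le N$.

(ii) The matrices $K_p$ and $K_x$ of Lemma 3.1 depend linearly on $C'\in\mathcal C$. Near $C$, therefore, $K_p$ stays nonsingular and $A_c$ stays stable. Identity (6) gives (A1), and (A3) does not involve $C'$.

Take $Mn$ distinct positive frequencies $\varpi_{jl}$ and set

$$r(t)=\sum_{j=1}^M\sum_{l=1}^n\mathbf e_j\cos(\varpi_{jl}t).$$

Suppose that the run with output matrix $C$ has fewer than $N$ readings $g_k^{\rm T}Cx(t_k)$. Then some nonzero $\Delta\in\mathcal C$ satisfies $g_k^{\rm T}\Delta x(t_k)=0$ for every $k$. Scale it so that $C+\Delta$ lies in the given neighborhood.

Replacing $C$ by $C+\Delta$ changes neither $y_0$ nor any reading. The controller therefore produces the same $u$ and $x$. Both outputs track $y_m$, so $\Delta x(t)\to0$.

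Fix $\varpi=\varpi_{jl}$. Since $x$ and $v$ are bounded, the averages $\frac2T\int_0^T(x,v)e^{-\mathrm i\varpi t}dt$ converge along some sequence $T\to\infty$. Call the limit $(\bar x,\bar v)$. Integration by parts in (7) gives $\bar x=(\mathrm i\varpi I-A_c)^{-1}B_c\bar v$, so $C\bar x=W_m(\mathrm i\varpi)\bar v$. Tracking gives $C\bar x=W_m(\mathrm i\varpi)\mathbf e_j$, and hence $\bar v=\mathbf e_j$.

Since $\Delta\bar x=0$, the rational vector $\Delta(sI-A_c)^{-1}B_c\mathbf e_j$ vanishes at the $n$ points $\mathrm i\varpi_{jl}$. Its numerators have degree less than $n$, so it is zero. This holds for each $j$. Controllability now gives $\Delta=0$, a contradiction.

(iii) The matrix $B$ has full column rank because $G$ is nonsingular. We use three standard facts [17, Chapter 6].

- One can write $(sI-A)^{-1}B=S(s)J^{-1}(s)$, where $J$ is column reduced with column degrees $\mu_j$. The map $C'\mapsto C'S$ is a bijection onto the $M\times M$ polynomial matrices whose $j$th column has degree less than $\mu_j$.
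- For polynomial $Y$, the matrix $YJ^{-1}$ is proper exactly when column $j$ of $Y$ has degree at most $\mu_j$ for each $j$.
- For a polynomial vector $w$, $\deg(\xi_mUw)=\max_i(\rho_i+\deg w_i)$.

Thus $C'\in\mathcal C$ exactly when each column $p_j$ of $C'S$ satisfies $\deg(\xi_mp_j)\le\mu_j$. Since $W_m$ is strictly proper, this condition already implies $\deg p_j<\mu_j$. Writing $p_j=Uw$, it becomes $\deg w_i\le\mu_j-\rho_i$ for all $i$. Counting coefficients gives (28). ∇

### 5.2 The Weakest Condition on the Feedback Signal

We finally relax (A3). The positive part below is an existence result based on exact identification. It does not use the structure (3), and it does not tolerate disturbances during the pulse.

**Theorem 5.2.**

*(i) Assume (A1), (A2), detectability of $(A,C_0)$, and a known bound $\bar n\ge n$. Suppose that no disturbance acts on $[0,T_p]$ and that (4) holds afterwards. There is a controller, depending only on $\xi_m$, $\bar n$ and the pulse, that takes $4M(M+1)(\bar n+1)^2$ readings, all in $[0,T_p]$. For every initial state and bounded $r$, it keeps all signals bounded and achieves a bound of the form (21), with a plant-dependent gain and rate.*

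*(ii) Suppose that $(A,C_0)$ is not detectable, and that a deterministic controller has a disturbance-free run with finitely many readings and bounded state. Then an arbitrarily small $d_x$, starting arbitrarily late, makes the state unbounded.*

**Proof:** (i) Apply the pulse of Section 5.1. On each of its $M+1$ intervals, each component of $y$ is a free response of order at most $\bar n+1$. Read it at the times

$$t'+(j+\sqrt2\,l)h',\qquad 0\le j,l\le2\bar n+1,$$

where $t'$ and $h'>0$ place all these times inside the interval.

These values determine the component on that interval. Indeed, the difference of two candidates has the form $g^{\rm T}e^{\Omega t}w$, with $\Omega$ of size at most $2\bar n+2$. By the Cayley–Hamilton theorem, every integer power of $e^{\Omega h'}$ is a linear combination of its powers $0,\dots,2\bar n+1$. The same holds for $e^{\sqrt2\Omega h'}$. A difference that vanishes at the reading times therefore vanishes on the dense set $t'+h'(\mathbb Z+\sqrt2\,\mathbb Z)$, and so is zero.

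The data thus determine $(y_0,y)$ on $[0,T_p]$. By (27), they determine the transfer matrix from $u$ to $(y_0,y)$. Take a minimal realization of it.

Every unstable mode of (1) is controllable, observable from $y_0$ and observable from $y$. By the Kalman decomposition, the minimal realization omits only stable modes, is detectable from $y_0$, and satisfies (A1) and (A2).

For $t\ge T_p$, apply $u=K_p^{-1}(r-K_x\hat x)$. Here $K_x$ is obtained from Lemma 3.1 for the minimal realization, and $\hat x$ from a stable Luenberger observer for it driven by $(u,y_0)$. By the separation principle, the closed loop is an exponentially stable linear system whose transfer matrix from $r$ to $y$ is $W_m$. This gives the claim.

(ii) Choose $w\ne0$ with $C_0w=0$ and $Aw=(\sigma+\mathrm i\varpi)w$, where $\sigma\ge0$. Take $w$ real if $\varpi=0$, and normalize $|w|=1$. Let $T$ be any time after the last reading, and let $\delta>0$.

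For $t>T$, apply $d_x=\delta\operatorname{Re}(we^{\mathrm i\varpi t})$. Under the same input, the state changes by

$$\delta\operatorname{Re}(we^{\mathrm i\varpi t})\int_T^te^{\sigma(t-\tau)}d\tau.$$

This signal is unbounded and lies in $\ker C_0$. The controller receives the same data as before, so it does apply the same input and takes no further reading. ∇

In particular, under the conditions of part (i), a stable plant needs no permanently measured signal at all.

## 6. Aircraft Example

We evaluate the counts for the linearized aircraft model in [2, Section 6], taking the design conditions used there as given. No simulation is reported.

The model has $n=8$, $M=2$ and $\xi_m(s)=(s+2)^2I$. The tracked outputs are the pitch and roll angles. In Case IV of [2], $y_0$ is the yaw rate, so $n_0=1$ and $\nu=8$.

Formula (10) gives $q=48+14+4=66$. The condition in (26) reduces to $C'B=0$, so $N=2(8-2)=12$.

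| Scheme | Measurement of pitch and roll | Information on $K_p$ | Disturbances |
|---|---|---|---|
| [2, Theorem 3.2] | both, at all times | signs of leading minors | none |
| Theorem 3.1 | finitely many readings | none | bounded, unknown size |
| Theorem 4.1 | at most 66 readings | none | none |
| Theorem 5.1, with pulse | at most 12 readings | none | none |

If the model is controllable, Theorem 5.1(ii) shows that no deterministic controller can guarantee tracking with 11 readings for this model and its neighbors in $\mathcal C$.

## 7. Conclusions

Under (A1)–(A3), partial-state feedback MRAC needs the tracked output only finitely many times. This holds without sign information on $K_p$, without excitation, and under bounded disturbances of unknown size. For controllable disturbance-free plants and deterministic controllers, the least number of readings is given by (28). With an order bound and a disturbance-free initial pulse, detectability from $y_0$ can replace observability.

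The analysis assumes constant plant parameters and no unmodeled dynamics. It does not settle whether Theorem 3.1 extends to merely detectable pairs $(A,C_0)$ when disturbances act from the start.
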